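\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vzero}{\mathbf{0}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A Short Convergence Proof for\\ Nonconvex Sorted $\ell_1$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nonconvex sorted $\ell_1$ penalty promotes sparsity by weighting each component of a vector according to its rank in magnitude. Huang, Shi, and Yan proposed iterative sorted thresholding for the sum of this penalty and a smooth convex loss, and stated that it converges to a local minimizer. We give a short proof from one observation: the penalty is affine on all short segments leaving a given point. The resulting identity gives local minimality at one end of the segment and convergence of the whole sequence at the other. No formula for the proximal operator, fixed point theory, or Kurdyka--\L ojasiewicz inequality is used. The proof covers every sequence of iterates that does not tend to infinity. An example shows that this exception, which is missing from the original statement, is necessary, and we prove that it never occurs for least squares. The convergence theorem for iteratively reweighted $\ell_1$ minimization is also obtained in a few lines.

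\medskip
\noindent\textbf{Keywords:} Sorted $\ell_1$ Penalty, Iterative Thresholding, Proximal Gradient Method, Local Minimizer.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse approximate solution of a linear system $\vA\vu=\vb$ is often computed by minimizing a loss, such as $\alpha\|\vA\vu-\vb\|^2$, plus a penalty. The $\ell_1$ penalty shrinks large and small components alike. To spare the large ones, Huang, Shi, and Yan~\cite{HSY} considered the problem
\begin{align}\label{eq:problem}
\min_{\vu\in\vR^n}\ E(\vu):=R_\lambda(\vu)+L(\vu),\qquad R_\lambda(\vu):=\sum_{i=1}^n\lambda_i|\vu|_{[i]},
\end{align}
where $L$ is convex, $0\le\lambda_1\le\cdots\le\lambda_n$, and $|\vu|_{[i]}$ is the $i$th largest of $|u_1|,\dots,|u_n|$.

Their main convergence result \cite[Theorem~4]{HSY} concerns iterative sorted thresholding, which is the proximal gradient method for~\eqref{eq:problem}. It says that the method converges to a local minimizer of $E$ if $L$ is bounded below, $\nabla L$ is Lipschitz with constant $L_L$, and the step size is less than $1/L_L$. This needs one qualification: when $\lambda_1=0$, these hypotheses allow $E$ to have no local minimizer at all (Example~\ref{ex:escape}). The present paper makes the following contributions.
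\begin{itemize}
\item We give a short, self-contained proof that the iterates either tend to infinity or converge to a local minimizer (Theorem~\ref{thm:main}). This establishes the statement of~\cite{HSY} in every instance in which it is true, for the whole sequence and for any way of breaking ties.
\item As a supplement, we show that for least squares the iterates always converge, at a linear rate, whatever the matrix and the weights (Theorem~\ref{thm:ls}).
\item We reprove the other convergence result \cite[Theorem~2]{HSY}, on iteratively reweighted $\ell_1$ minimization, without a division into cases (Theorem~\ref{thm:irl1}).
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm. A permutation $\pi$ \emph{sorts} $\vu$ if $|u_{\pi(1)}|\ge\cdots\ge|u_{\pi(n)}|$. Except in section~\ref{sec:irl1}, weights may equal $+\infty$, with $+\infty\cdot0=0$. Thus iterative hard thresholding, where $\lambda=(0,\dots,0,+\infty,\dots,+\infty)$, is included. In all cases $R_\lambda$ is nonnegative and lower semicontinuous, and $R_\lambda(\vzero)=0$. Numbered references to~\cite{HSY}, and our comments on it, concern the preprint of September 2014 only.

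\subsection{Organization}
Section~\ref{sec:previous} reviews earlier arguments and says what we take from them. Section~\ref{sec:segments} contains the only lemma. The two algorithms are treated in sections~\ref{sec:irl1} and~\ref{sec:ist}, and section~\ref{sec:examples} tests the hypotheses on three examples. The proof of the main theorem depends on section~\ref{sec:segments} alone.

\section{Previous Works}\label{sec:previous}

The proof in~\cite{HSY} writes $R_\lambda$ as a minimum over permutations and derives a criterion for local minimality (Theorem~1 and Lemma~2 there). It then computes the proximal operator (Lemma~3), compares the orderings of its input and output (Lemma~4), and analyzes ties and zeros to show that fixed points are local minimizers (Lemma~5). The final step proves that $E$ decreases and concludes that cluster points are fixed points. It does not show that a cluster point exists or that there is only one.

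General results now offer other routes. Nakayama and Gotoh \cite[Theorem~4.3]{NG} show that cluster points of bounded proximal gradient sequences are directionally stationary, using the outer semicontinuity of the proximal operator. For small steps this also follows by passing to the limit in a majorization, as in~\cite{RHL}. For a convex function composed with a piecewise affine map, such points are local minimizers \cite[Proposition~11]{CCHP}. For finite weights these results identify the cluster points, but they do not give convergence. Convergence of bounded sequences follows from the Kurdyka--\L ojasiewicz inequality~\cite{ABS}. That inequality holds with exponent $1/2$ for least squares plus a minimum of finitely many polyhedral functions~\cite{LP}, but it can fail for smooth convex functions~\cite{BDLM}.

The closest works are those of Dao and Tam~\cite{DT} and Alcantara and Lee~\cite{AL,AL2}. When the penalty is a minimum of finitely many convex functions, the iteration is a union of nonexpansive maps with an outer semicontinuous selection rule. Near a fixed point at which this union is single-valued, the distance to that point cannot increase \cite[Proposition~4.2]{DT}. A Lyapunov argument shows that cluster points are fixed points, and the whole sequence converges if the iteration is single-valued at one of them \cite[Theorems~4.2 and~4.4]{AL}. Hard thresholding is treated under the same condition in \cite[Theorem~2.1(b)]{AL2}. This condition can fail for problem~\eqref{eq:problem} (Example~\ref{ex:tie}).

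We take from~\cite{DT,AL} the idea of trapping the iterates near a cluster point. The bounds~\eqref{eq:bounds} and the use of strong convexity of the model to compare distances are standard in the convex case; see~\cite{BT}. The descent estimate is the one in~\cite{HSY}. Lemma~\ref{lem:segment} is a case of the well-known local structure of piecewise affine functions \cite[Section~2.2]{CCHP}, and its first part is implicit in \cite[Lemma~2]{HSY}. The simplification here is to apply these ideas directly on segments leaving the cluster point. The single relation~\eqref{eq:key} then replaces the decomposition into convex pieces, the continuity and nonexpansiveness of the associated operators, and the passage from fixed points to local minimizers.

\section{Nonconvex Sorted $\ell_1$ on Short Segments}\label{sec:segments}

A small perturbation can break a tie between two magnitudes, but it cannot reverse a strict inequality. This has the following consequence.

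\begin{lemma}\label{lem:segment}
Every $\vu^*\in\vR^n$ is the center of an open ball $B$ such that, for all $\vu\in B$,
\begin{itemize}
\item[(i)] every permutation that sorts $\vu$ also sorts $\vu^*$;
\item[(ii)] $R_\lambda((1-t)\vu^*+t\vu)=(1-t)R_\lambda(\vu^*)+tR_\lambda(\vu)$ for $0<t<1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $B$ so small that every $\vu\in B$ satisfies $u_iu_i^*\ge0$ for all $i$, and $|u_i|>|u_j|$ whenever $|u^*_i|>|u^*_j|$. The second condition gives (i). The first gives
\begin{align*}
|(1-t)u_i^*+tu_i|=(1-t)|u_i^*|+t|u_i|.
\end{align*}
Hence a permutation that sorts $\vu$ sorts all three vectors in (ii). Summing the last identity with the corresponding weights proves (ii).
\end{proof}

\section{Iteratively Reweighted $\ell_1$ Minimization}\label{sec:irl1}

In this section the weights are finite, and $L$ may take the value $+\infty$, so that the constraint $\vA\vu=\vb$ is allowed. Put $F_\pi(\vu)=\sum_i\lambda_i|u_{\pi(i)}|$. By the rearrangement inequality, $F_\pi(\vu)\ge R_\lambda(\vu)$, with equality if $\pi$ sorts $\vu$. The first method of~\cite{HSY} is Algorithm~\ref{alg:irl1}. Its definition presupposes that the subproblems have solutions.

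\begin{algorithm}[H]
\caption{Iteratively Reweighted $\ell_1$ Minimization \cite{HSY}}\label{alg:irl1}
\begin{algorithmic}
\State Choose $\vu^0$.
\For{$l=0,1,\dots$}
\State Choose an unused $\pi_l$ with $F_{\pi_l}(\vu^l)=R_\lambda(\vu^l)$. If there is none, return $\vu^l$.
\State Choose $\vu^{l+1}\in\argmin_\vu\ F_{\pi_l}(\vu)+L(\vu)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Here ``unused'' may refer to the permutation $\pi_l$ or to the function $F_{\pi_l}$. The proof is the same for both.

\begin{theorem}\label{thm:irl1}
Algorithm~\ref{alg:irl1} stops after finitely many steps and returns a local minimizer of $E$.
\end{theorem}

\begin{proof}
No permutation is used twice, so the algorithm returns some $\vu^*=\vu^N$ with $N\le n!$. For all $l<N$ and all $\vu$,
\begin{align}\label{eq:irl1}
E(\vu^{l+1})\le F_{\pi_l}(\vu^{l+1})+L(\vu^{l+1})\le F_{\pi_l}(\vu)+L(\vu).
\end{align}
Taking $\vu=\vu^l$ shows that $E(\vu^l)$ is nonincreasing. Now let $\vu$ lie in the ball $B$ of Lemma~\ref{lem:segment}, and let $\pi$ sort $\vu$. Then $\pi$ sorts $\vu^*$, so the stopping rule forces $F_\pi=F_{\pi_l}$ for some $l<N$. By~\eqref{eq:irl1}, $E(\vu^*)\le E(\vu^{l+1})\le E(\vu)$.
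\end{proof}

\begin{remark}
Theorem~2 of~\cite{HSY} also asserts local minimality for the relaxation
\begin{align*}
E_3(\vu,\Lambda)=L(\vu)+\sum_{k=0}^{n-1}(\lambda_{k+1}-\lambda_k)\sum_{i=1}^np_i^k|u_i|,\qquad p_i^k=\prod_{j=1}^k\Lambda_i^j,
\end{align*}
where $\lambda_0=0$, $\Lambda_i^j\in[0,1]$, and $\sum_i\Lambda_i^j\ge n-1$. The point in question is $(\vu^*,\Lambda^*)$, where $(\Lambda^*)^j$ has a zero in position $\pi(j)$ and ones elsewhere, for any $\pi$ with $F_\pi(\vu^*)=R_\lambda(\vu^*)$. This follows at once. For each $k$, the numbers $1-p_i^k$ lie in $[0,1]$ and sum to at most $k$, so $\sum_ip_i^k|u_i|\ge\sum_{i>k}|\vu|_{[i]}$. Therefore $E_3(\vu,\Lambda)\ge E(\vu)\ge E(\vu^*)=E_3(\vu^*,\Lambda^*)$ for $\vu\in B$.
\end{remark}

\section{Iterative Sorted Thresholding}\label{sec:ist}

From now on, $L:\vR^n\to\vR$ is convex, differentiable, and bounded below, and $\nabla L$ is Lipschitz with constant $L_L$. These are the hypotheses of~\cite{HSY}. Each subproblem in Algorithm~\ref{alg:ist} has a solution, because its objective is lower semicontinuous, coercive, and finite at $\vzero$. Any solution may be chosen.

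\begin{algorithm}[H]
\caption{Iterative Sorted Thresholding \cite{HSY}}\label{alg:ist}
\begin{algorithmic}
\State Choose $\vu^0$.
\For{$l=0,1,\dots$}
\State Choose $\vu^{l+1}\in\argmin_\vu\ \beta R_\lambda(\vu)+\frac12\|\vu-\vu^l+\beta\nabla L(\vu^l)\|^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\beta<1/L_L$. Then either $\|\vu^l\|\to\infty$, or the whole sequence $\{\vu^l\}$ converges to a local minimizer of $E$. The first alternative cannot occur if $E$ is coercive, and in particular if $\lambda_1>0$.
\end{theorem}

\begin{proof}
Expanding the square shows that $\vu^{l+1}$ minimizes
\begin{align*}
Q_l(\vu):=R_\lambda(\vu)+L(\vu^l)+\nabla L(\vu^l)^T(\vu-\vu^l)+\frac1{2\beta}\|\vu-\vu^l\|^2 .
\end{align*}
The difference between $L(\vu)$ and its linearization at $\vu^l$ lies between $0$ and $\frac{L_L}2\|\vu-\vu^l\|^2$. So, with $c=\frac1{2\beta}-\frac{L_L}2>0$,
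\begin{align}\label{eq:bounds}
E(\vu)+c\|\vu-\vu^l\|^2\le Q_l(\vu)\le E(\vu)+\frac1{2\beta}\|\vu-\vu^l\|^2 .
\end{align}
Since $Q_l(\vu^{l+1})\le Q_l(\vu^l)$, this gives
\begin{align}\label{eq:descent}
E(\vu^{l+1})+c\|\vu^{l+1}-\vu^l\|^2\le E(\vu^l).
\end{align}
As $E(\vu^1)$ is finite and $E$ is bounded below, $E(\vu^l)$ decreases to a finite limit and $\|\vu^{l+1}-\vu^l\|\to0$. If $E$ is coercive, the iterates are therefore bounded.

Unless $\|\vu^l\|\to\infty$, there is a cluster point $\vu^*$. By monotonicity and lower semicontinuity, $E(\vu^*)\le E(\vu^{l+1})\le Q_l(\vu^{l+1})$ for all $l$. Let $B$ be the ball of Lemma~\ref{lem:segment}, with radius $r$. For $\vu\in B$ and $0<t<1$, part (ii) of the lemma gives
\begin{equation}\label{eq:key}
\begin{split}
E(\vu^*)\le Q_l(\vu^{l+1})&\le Q_l((1-t)\vu^*+t\vu)\\
&=(1-t)Q_l(\vu^*)+tQ_l(\vu)-\frac{t(1-t)}{2\beta}\|\vu-\vu^*\|^2 ,
\end{split}
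\end{equation}
where the last term comes from the quadratic part of $Q_l$. We use this at both ends of the segment.

\emph{Part I: $t\to0$ gives local minimality.} Bound $Q_l(\vu^*)$ and $Q_l(\vu)$ from above by~\eqref{eq:bounds}, and let $\vu^l\to\vu^*$ along a subsequence. Then~\eqref{eq:key} becomes
\begin{align*}
E(\vu^*)\le(1-t)E(\vu^*)+tE(\vu)+\frac{t^2}{2\beta}\|\vu-\vu^*\|^2 .
\end{align*}
Subtract $(1-t)E(\vu^*)$, divide by $t$, and let $t\to0$. We get $E(\vu^*)\le E(\vu)$ for all $\vu\in B$.

\emph{Part II: $t\to1$ gives convergence.} If $\vu^{l+1}\in B$, take $\vu=\vu^{l+1}$ in the second inequality of~\eqref{eq:key}. Subtract $tQ_l(\vu^{l+1})$, divide by $1-t$, and let $t\to1$. We get
\begin{align*}
\frac1{2\beta}\|\vu^{l+1}-\vu^*\|^2\le Q_l(\vu^*)-Q_l(\vu^{l+1})\le Q_l(\vu^*)-E(\vu^*)\le\frac1{2\beta}\|\vu^l-\vu^*\|^2 ,
\end{align*}
the last step by~\eqref{eq:bounds}. Thus a step that lands in $B$ does not increase the distance to $\vu^*$. Choose $N$ such that $\|\vu^N-\vu^*\|<r/2$ and $\|\vu^{l+1}-\vu^l\|<r/2$ for all $l\ge N$. By induction, every step from $N$ on lands in $B$, and $\|\vu^l-\vu^*\|$ is nonincreasing for $l\ge N$. It tends to zero along a subsequence, so $\vu^l\to\vu^*$.
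\end{proof}

\begin{remark}
The order of the weights played no role. The same proof gives the alternative in Theorem~\ref{thm:main} for any proper, lower semicontinuous, nonnegative penalty that satisfies Lemma~\ref{lem:segment}(ii) with ``$\le$'' in place of ``$=$''.
\end{remark}

This completes the proof of the main theorem. For least squares with $\lambda_1=0$, the function $E$ need not be coercive, but the statement of~\cite{HSY} still holds without qualification. We show this by an error bound argument in the manner of Luo and Tseng~\cite{LT}; see also~\cite{LP}. The bound we need involves only quadratic functions, and it does not require bounded iterates.

\begin{theorem}\label{thm:ls}
Let $L(\vu)=\alpha\|\vA\vu-\vb\|^2$ with $\alpha>0$, and let $0<\beta<1/L_L$. For all $\vA$, $\vb$, $\lambda$, and $\vu^0$, there are a local minimizer $\vu^*$ of $E$ and $\rho\in(0,1)$ such that $\|\vu^l-\vu^*\|=O(\rho^l)$.
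\end{theorem}

\begin{proof}
Let $e=\lim E(\vu^l)$ and $\delta_l=E(\vu^l)-e\ge0$. Divide $\vR^n$ into finitely many cells according to the signs ($-$, $0$, or $+$) of all $u_i$ and $u_i\pm u_j$. Let $C$ be a cell that the iterates visit infinitely often. It is open in the subspace $V$ defined by its equations. The signs of the components and the order of their magnitudes are constant on $C$, so $R_\lambda$ is finite and linear there. Hence $E$ agrees on $C$ with a convex quadratic function $q:V\to\vR$.

If $\vu^{l+1}\in C$, the gradient of $Q_l$ within $V$ vanishes at $\vu^{l+1}$. So $\nabla q(\vu^{l+1})$ is the orthogonal projection onto $V$ of $\nabla L(\vu^{l+1})-\nabla L(\vu^l)-(\vu^{l+1}-\vu^l)/\beta$, and
\begin{align*}
\|\nabla q(\vu^{l+1})\|\le\frac2\beta\|\vu^{l+1}-\vu^l\| .
\end{align*}
The right side tends to zero, and the range of the affine map $\nabla q$ is closed. Thus $\nabla q(\vv)=\vzero$ for some $\vv\in V$. This point minimizes $q$, so $q(\vv)\le E(\vu^l)$ for infinitely many $l$, and $q(\vv)\le e$. Diagonalizing the Hessian of $q$ gives $q(\vu)-q(\vv)\le\|\nabla q(\vu)\|^2/(2\mu)$ on $V$, where $\mu$ is its least positive eigenvalue (or $\mu=1$ if there is none). Therefore $\delta_{l+1}\le\frac{2}{\mu\beta^2}\|\vu^{l+1}-\vu^l\|^2$ whenever $\vu^{l+1}\in C$.

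All but finitely many iterates lie in such cells. With~\eqref{eq:descent}, we obtain a constant $M>0$ such that, for all large $l$,
\begin{align*}
\delta_{l+1}\le M\|\vu^{l+1}-\vu^l\|^2\le\frac Mc(\delta_l-\delta_{l+1}).
\end{align*}
So $\delta_{l+1}\le\frac M{M+c}\delta_l$, and the steps $\|\vu^{l+1}-\vu^l\|\le\sqrt{\delta_l/c}$ decay geometrically. The iterates converge at the same rate, and their limit is a local minimizer by Theorem~\ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:examples}

In all three examples $n=2$, $L_L=1$, and $\lambda=(0,1)$, so that $R_\lambda(\vu)=\min(|u_1|,|u_2|)$. A subproblem of Algorithm~\ref{alg:ist} is then solved by penalizing each component in turn and keeping the better result.

\begin{example}[The first alternative of Theorem~\ref{thm:main} occurs]\label{ex:escape}
Let $L(\vu)=\log(1+\exp(-u_1))+\frac12u_2^2$, which is smooth, convex, and positive. If $u_2\ne0$, decreasing $|u_2|$ strictly decreases $E$. If $u_2=0$, increasing $u_1$ does so. Hence $E$ has no local minimizer, and $\|\vu^l\|\to\infty$ for every $\vu^0$ and every $\beta\in(0,1)$.
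\end{example}

\begin{example}[The iteration can be multi-valued at the limit]\label{ex:tie}
Let $L(\vu)=\frac12\|\vu-(\frac12,1)\|^2$, $\beta=\frac12$, and $\vu^0=(1,0)$. Every step is uniquely determined, and $\vu^l=(\frac12+2^{-l-1},0)$. At the limit $(\frac12,0)$, the gradient step gives $(\frac12,\frac12)$, and the subproblem has the two solutions $(\frac12,0)$ and $(0,\frac12)$. Theorem~\ref{thm:main} applies, whereas the single-valuedness hypothesis of \cite[Theorem~4.4]{AL} fails.
\end{example}

\begin{example}[The bound on $\beta$ must be strict]
Let $L(\vu)=\frac12\|\vu-(1,1)\|^2$ and $\beta=1$. Every gradient step gives $(1,1)$. As noted in \cite[Remark~8]{HSY}, the subproblem at this point is solved by both $(1,0)$ and $(0,1)$. The iterates may alternate between them forever.
\end{example}

\section{Conclusion}

The convergence of iterative sorted thresholding follows from the standard bounds on its model function and the fact that the penalty is affine on short segments. Ties and zero components need no separate treatment. For step sizes below $1/L_L$, the only obstruction to convergence is escape to infinity, which is impossible for coercive objectives and for least squares.

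\end{document}
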